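# Ruling Out Spurious Solutions in Semi-Dual Optimal Transport without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-dual maximin problem used to learn optimal transport (OT) maps can have spurious global solutions, whose map component is not an OT map. Kim, Lee and Kim [2026] proved that a global solution is non-spurious exactly when the derivative of the loss with respect to the potential vanishes. Their proof computes the maximin value using Kantorovich duality and a theorem on interchanging minimization and integration. We show that neither result is needed, because the value need not be computed. A vanishing derivative says that the map has the correct pushforward, and optimality then follows in one line by the classical Lagrangian sufficiency argument. This proves the full theorem, including its extension to general costs, without assuming that the potential is optimal or that an OT map exists. A separate elementary argument shows that the map also induces an optimal transport plan.

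## 1 Introduction

Many neural OT solvers [Rout et al., 2022, Fan et al., 2023, Korotin et al., 2023] train a map $T$ against a potential $V$. Given a source distribution $\mu$, a target distribution $\nu$, a noise distribution $\xi$ and a cost $c$, they solve

$$\max_V\min_T\ \mathcal L(T,V):=\int \big[c(x,T(x,z))-V(T(x,z))\big]\,d(\mu\times\xi)+\int V\,d\nu. \tag{1}$$

A pair $(T^\star,V^\star)$ is a *global solution* if

$$V^\star\in\arg\max_V\Big\{\Phi(V):=\inf_T\mathcal L(T,V)\Big\},\qquad T^\star\in\arg\min_T\mathcal L(T,V^\star). \tag{2}$$

It is *spurious* if $T^\star$ is not an OT map. Choi et al. [2025] and Chu et al. [2026] studied how such solutions arise for singular source distributions.

Recently, Kim, Lee and Kim [2026, Theorems 3.3 and B.4] showed that a global solution is non-spurious if and only if $\nabla_V\mathcal L(T^\star,V^\star)=0$. The substantial step in their proof is that the value of (1) equals the Kantorovich cost (their Proposition B.3). This step rests on the interchange theorem for normal integrands [Rockafellar and Wets, 1998, Theorem 14.60] and on Kantorovich duality [Villani, 2008, Theorem 5.10].

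The closest earlier result is the consistency theorem of Fan et al. [2023]: a deterministic maximin solution with the correct pushforward is a Monge map. Its proof also begins by identifying (1) with the Kantorovich dual problem. Selitskiy and Millard [2026] make the same identification. They emphasize that the loss is independent of the potential at the OT map, and under regularity assumptions they prove a stability estimate that does not require an optimal potential. These works suggest the following question:

*Does one need the value of the maximin problem in order to recognize its non-spurious solutions?*

We show that one does not: **for any potential, a minimizer of the inner problem is an OT map if and only if the derivative with respect to the potential vanishes.** The proof compares the minimizer directly with each competing map.

This comparison is the Lagrangian sufficiency argument of constrained optimization [Everett, 1963]. The same cancellation of multipliers underlies the optimality of power-diagram assignments in semi-discrete OT [Aurenhammer et al., 1998]. Our observation is that it replaces the entire duality step in the proof of Kim, Lee and Kim. The remaining step, which identifies stationarity with the pushforward constraint, is as in their paper, and we prove it in full.

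Our contributions are the following:

- In Section 3, we give a short, self-contained proof of the characterization of non-spurious solutions, under weaker hypotheses.
- In Section 4, we show without duality that the resulting map is also optimal among all couplings. Section 3 does not depend on this.

**Notations.** Fix $r\ge1$ and put $w(y)=1+\|y\|^r$. We write $\mathcal P_r(\mathbb R^d)$ for the Borel probability measures under which $w$ is integrable, $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$, and $T_\sharp\rho$ for the law of $T$ under $\rho$.

## 2 Background

**Setting.** Throughout, $\mu,\nu\in\mathcal P_r(\mathbb R^d)$, the noise space $(\mathcal Z,\xi)$ is an arbitrary probability space, and $\rho=\mu\times\xi$. Deterministic maps correspond to a one-point noise space. The cost $c:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is Borel and satisfies

$$|c(x,y)|\le M\big(w(x)+w(y)\big) \tag{3}$$

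for some constant $M$. With $r=2$, this covers the cost $\alpha\|x-y\|^2$ of Kim, Lee and Kim [2026, Theorem 3.3]. It also covers the lower semicontinuous costs $0\le c\le\alpha(\|x\|^r+\|y\|^r)$ of their Theorem B.4. As in that paper, maps and potentials range over

$$\mathcal T=L^r(\rho;\mathbb R^d),\qquad \mathcal V=\Big\{V\in C(\mathbb R^d):\ \|V\|_{\mathcal V}:=\sup_y \frac{|V(y)|}{w(y)}<\infty\Big\}.$$

By (3) and the moment assumptions, every term of (1) is integrable on $\mathcal T\times\mathcal V$. The symbol $\nabla_V\mathcal L$ denotes the Fréchet derivative with respect to $\|\cdot\|_{\mathcal V}$.

**Optimal Transport Maps.** A measurable map $S:\mathbb R^d\times\mathcal Z\to\mathbb R^d$ is *feasible* if $S_\sharp\rho=\nu$. Every feasible map belongs to $\mathcal T$, since $\int\|S\|^r d\rho=\int\|y\|^r d\nu<\infty$. An *OT map* is a feasible map that minimizes

$$\mathcal C(S):=\int c(x,S(x,z))\,d\rho$$

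among all feasible maps.

**The Loss as a Lagrangian.** Regrouping the terms of (1) gives

$$\mathcal L(T,V)=\mathcal C(T)+A_T(V),\qquad A_T(\phi):=\int\phi\,d\nu-\int\phi\,d(T_\sharp\rho). \tag{4}$$

If $S$ is feasible, then $A_S=0$, so $\mathcal L(S,V)=\mathcal C(S)$ for every $V$.

## 3 Stationary Inner Minimizers Are OT Maps

This section first illustrates the argument on two points and then proves the theorem.

### 3.1 Motivating Example: Two-Point Distributions

**Example 3.1.** Let $\mu=\nu$ be uniform on $\{-1,1\}$, let $c(x,y)=(x-y)^2$, and consider deterministic maps. For $V(y)=y^2-2|y|$,

$$\mathcal L(T,V)=2\int\big(|T(x)|-xT(x)\big)\,d\mu(x).$$

The minimum is $0$, attained exactly when $xT(x)\ge0$ at both points. The potential $V$ is optimal, since $\Phi(W)\le\mathcal L(\mathrm{Id},W)=0$ for all $W$. Hence $T\equiv0$ gives a spurious global solution.

The feasible maps are $\mathrm{Id}$ and $-\mathrm{Id}$. Their losses, $0$ and $4$, are their transport costs. Thus the pushforward constraint excludes $T\equiv0$, and the inner minimization excludes $-\mathrm{Id}$. The general proof divides the work in the same way.

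### 3.2 A Direct Proof of the Characterization

**Theorem 3.2.** *In the setting of Section 2, let $V\in\mathcal V$ be any potential, and let $T$ minimize $\mathcal L(\cdot,V)$ over $\mathcal T$. Then $T$ is an OT map if and only if $\nabla_V\mathcal L(T,V)=0$.*

*In particular, a global solution $(T^\star,V^\star)\in\mathcal T\times\mathcal V$ is non-spurious if and only if $\nabla_V\mathcal L(T^\star,V^\star)=0$.*

*Proof.* By (4), $\mathcal L(T,V+\phi)-\mathcal L(T,V)=A_T(\phi)$. This is linear in $\phi$, with absolute value at most $\|\phi\|_{\mathcal V}\int w\,d(\nu+T_\sharp\rho)$. Hence $\nabla_V\mathcal L(T,V)=A_T$.

($\Longrightarrow$) An OT map is feasible, so $A_T=0$.

($\Longleftarrow$) Suppose $A_T=0$. For a nonempty closed set $F$, the functions $\max\{0,1-n\operatorname{dist}(\cdot,F)\}\in\mathcal V$ decrease to $\mathbf 1_F$, so bounded convergence gives $T_\sharp\rho(F)=\nu(F)$. Closed sets determine a Borel probability measure, so $T$ is feasible. Now, for every feasible $S$,

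$$\mathcal C(T)=\mathcal L(T,V)\le\mathcal L(S,V)=\mathcal C(S). \tag{5}$$

Thus $T$ is an OT map. $\square$

### 3.3 From Strong Duality to One Inequality

Theorem 3.2 contains Theorems 3.3 and B.4 of Kim, Lee and Kim [2026]. Once feasibility is established, their proof of optimality takes four steps:

1. The interchange theorem expresses $\Phi$ through the $c$-transform.
2. Weak duality bounds $\sup\Phi$ above by the Kantorovich cost.
3. Kantorovich duality gives the matching lower bound.
4. Optimality of $V^\star$ identifies this common value with $\mathcal C(T^\star)$.

Line (5) replaces all four steps. It also removes the hypotheses that supported them: the cost need not be lower semicontinuous, and the potential need not be optimal. We also never use their Assumption 3.2, that an OT map and a Kantorovich potential exist in $\mathcal T$ and $\mathcal V$.

In fact, optimality of the potential is now a consequence. If $T$ minimizes $\mathcal L(\cdot,V)$ and $A_T=0$, then

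$$\Phi(W)\le\mathcal L(T,W)=\mathcal L(T,V)=\Phi(V)\qquad\text{for all }W\in\mathcal V.$$

Every stationary inner minimizer therefore gives a global solution.

## 4 Stationary Inner Minimizers Also Induce Optimal Plans

Along the way, the duality proof shows that $\mathcal C(T^\star)$ equals the Kantorovich cost

$$\mathrm{OT}_c(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .$$

This is additional information when $\xi$ has atoms, because some couplings may not be induced by maps. It too can be obtained by direct comparison.

**Proposition 4.1.** *In the setting of Section 2, let $V\in\mathcal V$ and let $T$ minimize $\mathcal L(\cdot,V)$ over $\mathcal T$. Then $\mathcal L(T,V)\le\int c\,d\pi$ for every $\pi\in\Pi(\mu,\nu)$.*

We prove this here for costs that are continuous in $y$, which include the quadratic cost. Appendix A treats all Borel costs satisfying (3).

*Proof for costs continuous in $y$.* Put

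$$h(x,y)=c(x,y)-V(y),\qquad H(x,z)=h(x,T(x,z)).$$

For each $q\in\mathbb Q^d$, the set $\{(x,z):h(x,q)<H(x,z)\}$ is $\rho$-null. Otherwise, changing $T$ to $q$ on this set would give a map in $\mathcal T$ with strictly smaller loss. Since $\mathbb Q^d$ is countable and dense and $h(x,\cdot)$ is continuous, for $\rho$-almost every $(x,z)$ we have

$$H(x,z)\le h(x,y)\qquad\text{for all }y\in\mathbb R^d. \tag{6}$$

Integrate (6) against $\pi\times\xi$, whose $(x,z)$-marginal is $\rho$. This gives $\int H\,d\rho\le\int c\,d\pi-\int V\,d\nu$, which is the claim. $\square$

Modifying a minimizer on a set is a standard device for integral functionals. The pointwise condition (6) is also known; see Chu et al. [2026, Theorem 3.1] for deterministic maps on compact domains.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.2, $\nabla_V\mathcal L(T,V)=0$ if and only if the law of $(x,T(x,z))$ under $\rho$ is an optimal plan between $\mu$ and $\nu$.*

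*Proof.* If the derivative vanishes, then $T$ is feasible by Theorem 3.2. The law is therefore a coupling of cost $\mathcal C(T)=\mathcal L(T,V)$, and Proposition 4.1 shows that it is optimal. Conversely, if the law is a coupling of $\mu$ and $\nu$, then $T$ is feasible and $A_T=0$. $\square$

The characterization thus holds whether optimality of a map is measured against maps or against couplings.

## 5 Conclusion

The characterization of non-spurious solutions follows from two facts. The derivative with respect to the potential is the residual of the pushforward constraint, and the loss equals the transport cost wherever that residual vanishes. These facts give the theorem of Kim, Lee and Kim at full strength, without $c$-transforms, an interchange theorem or Kantorovich duality.

**Limitations and Future Work.** Our argument identifies the maximin value only when a stationary inner minimizer exists. It does not reprove the general value identity, which the theorem does not need. Like the original result, it concerns function spaces. Inequality (5) remains valid within any restricted class of maps, such as a neural network family. However, stationarity in finitely many parameters of the potential need not imply feasibility, so a parametric version would have to control the remaining pushforward error.

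## A Proof of Proposition 4.1 for Borel Costs

This appendix is needed only for the comparison with couplings when $c$ is discontinuous in $y$. We use two textbook facts:

- Under a finite Borel measure on Euclidean space, every Borel set of positive measure contains a compact set of positive measure [Rudin, 1987, Theorem 2.18].
- Every closed cube in $\mathbb R^d$ is a continuous image of $[0,1]$ [Sagan, 1994].

Choosing the least parameter, as we do below, is a classical way to construct Borel sections; compare Federer and Morse [1943].

*Proof.* Define $h$ and $H$ as in Section 4. Put $g(x)=\int H(x,z)\,d\xi(z)$ where this integral converges absolutely, and $g(x)=0$ elsewhere. By Fubini's theorem, $g$ is Borel and $\mu$-integrable, with $\int g\,d\mu=\int H\,d\rho$. It suffices to show that $g(x)\le h(x,y)$ for $\pi$-almost every $(x,y)$, since integrating and adding $\int V\,d\nu$ then gives the claim.

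Suppose this fails. Choose a compact set $K\subset\{(x,y):h(x,y)<g(x)\}$ with $\pi(K)>0$. Its projection $E$ onto the $x$-coordinate is compact, and $\mu(E)\ge\pi(K)>0$.

Choose a continuous curve $\gamma:[0,1]\to\mathbb R^d$ whose image contains the projection of $K$ onto the $y$-coordinate. For $x\in E$, put

$$\tau(x)=\min\{t\in[0,1]:(x,\gamma(t))\in K\}.$$

For each $a\in[0,1]$, the set $\{\tau\le a\}$ is the projection of the compact set $\{(x,t)\in E\times[0,a]:(x,\gamma(t))\in K\}$, so it is compact. Thus $s=\gamma\circ\tau$ is bounded and Borel on $E$, and $(x,s(x))\in K$ for every $x\in E$.

Let $S(x,z)=s(x)$ for $x\in E$, and $S(x,z)=T(x,z)$ otherwise. Then $S\in\mathcal T$ and

$$\mathcal L(S,V)-\mathcal L(T,V)=\int_E\big[h(x,s(x))-g(x)\big]\,d\mu(x)<0,$$

which contradicts the minimality of $T$. $\square$
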